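\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sz}{\tilde z}
\newcommand{\eps}{\varepsilon}
\newcommand{\CMI}{\mathsf{CMI}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{H}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\nada}{n_{\mathsf{ada}}}
\newcommand{\ncmi}{n_{\mathsf{CMI}}}

\title{Conditional Mutual Information Is the Price of Reusing Data}
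\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize how many adaptively chosen instances of a learning problem can be solved with one dataset. For every problem with a bounded loss, the answer is governed by the conditional mutual information (CMI) of Steinke and Zakynthinou. Up to a small change in accuracy and constant factors depending on that change, $n$ samples suffice for $k$ adaptive instances if and only if one instance can be solved with CMI at most $n/k$.

From this we derive a dichotomy. For every nontrivial learnable problem, $k$ adaptive instances cost either $\Theta(\sqrt k)$ or $\Theta(k)$ samples, and the first case holds exactly when the problem is learnable with differential privacy. For classes of VC dimension $d$, excess error $\alpha$ and large $k$, the worst-case cost is $\Theta(kd/\alpha)$.
\end{abstract}

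\section{Introduction}

How many times can a dataset be used? Suppose that we train a model, inspect it, redefine the features or labels, and train again on the same records. Each task now depends on the data, and the usual guarantees no longer apply. What property of a learning problem decides how long this can continue?

Two kinds of sufficient condition are known. Differential privacy allows $k$ uses with about $\sqrt k$ times the data needed for one \cite{DFHPRR,BNSSSU}. Short descriptions and compression schemes also compose, but at a cost linear in $k$ \cite{DFHPRRb,CLNRW}. The known lower bounds concern particular tasks, chiefly the estimation of means \cite{HU,SU,LT}.

Steinke and Zakynthinou \cite{SZ} showed that privacy, compression and VC dimension all bound one quantity, the conditional mutual information (CMI), which in turn bounds the generalization error. They observed that CMI does not compose adaptively, and left the integration of adaptive composition as an open problem. We solve this problem and prove a converse. Every algorithm with low CMI can be made to compose, and every method of reusing data yields an algorithm with low CMI.

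\subsection{Background: Adaptive Data Analysis}

A \emph{learning problem} consists of a countable set $\X$ of examples, a standard Borel space $\W$ of outputs, a nonempty set $\W_0\subseteq\W$ of comparators, and a loss $\ell:\W\times\X\to[0,1]$. For a distribution $\D$ on $\X$, let
\[
\ell(w,\D)=\E_{X\gets\D}[\ell(w,X)],\qquad \exc(w,\D)=\ell(w,\D)-\inf_{v\in\W_0}\ell(v,\D).
\]
In this notation a dataset stands for its empirical distribution. A randomized algorithm $A:\X^n\to\W$ is an \emph{$\alpha$-accurate learner} if $\E_{Z\gets\D^n}[\exc(A(Z),\D)]\le\alpha$ for every $\D$. It is an \emph{$\alpha$-ERM} (approximate empirical risk minimizer) if $\E[\exc(A(z),z)]\le\alpha$ for every $z\in\X^n$. Examples include proper and improper classification, regression with a bounded loss, and mean estimation under squared loss.

In the adaptive setting, the data are records from a space $\Omega$. An analyst poses an instance of the problem by saying how to turn a record into an example.

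\begin{definition}[Adaptive Sample Complexity]\label{def:ada}
A \emph{mechanism} receives $n$ independent records from an unknown distribution $\cP$ on $\Omega$. In each round $t\in[k]$, the analyst sends a map $\phi_t:\Omega\to\X$ and the mechanism returns $w_t\in\W$. Both parties may be randomized and keep state. The analyst may know $\cP$, but sees the sample only through the answers. The mechanism is \emph{$\alpha$-accurate} if, for every $\cP$, every analyst and every $t\in[k]$,
\[
\E[\exc(w_t,\phi_t(\cP))]\le\alpha .
\]
Let $\nada(k,\alpha)$ be the least $n\ge1$ such that an $\alpha$-accurate mechanism exists for every standard Borel space $\Omega$.
\end{definition}

\subsubsection{Conditional Mutual Information}

A \emph{supersample} $\sz\in\X^{n\times2}$ consists of $n$ pairs of examples. For $s\in\{0,1\}^n$, the dataset $\sz_s$ takes from pair $i$ the example indicated by $s_i$.

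\begin{definition}[Distribution-Free CMI \cite{SZ}]
For $A:\X^n\to\W$, let $\CMI(A)=\sup_{\sz}I(A(\sz_S);S)$, where $S\in\{0,1\}^n$ is uniform.
\end{definition}

Let $\ncmi(k,\alpha)$ be the least $n\ge1$ for which some $\alpha$-ERM $A:\X^n\to\W$ has $\CMI(A)\le n/k$. This quantity involves a single run of a single algorithm, and no analyst.

\subsection{Our Contributions: CMI Characterizes Data Reuse}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every learning problem, every $\alpha\ge0$, every $\gamma\in(0,1/2]$ and every $k\ge(29/\gamma)^2$,
\[
\nada(k,\alpha+\gamma)\le\frac{C}{\gamma^2}\,\ncmi(k,\alpha)
\qquad\text{and}\qquad
\ncmi(k,\alpha+4\gamma)\le\left\lceil\frac{\nada(k,\alpha)}{\gamma}\right\rceil .
\]
\end{theorem}

There are no logarithmic factors, and nothing depends on the size of $\X$ or $\W$. Informally, a dataset of size $n$ has an information budget of order $n$, and each use costs the CMI of the best algorithm for the task.

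\subsubsection{Adaptive Composition from CMI}

The mechanism behind the first inequality stores an actual supersample. It runs each algorithm on a newly drawn half of it.

\begin{theorem}\label{thm:comp}
Arrange $2n$ records in pairs as $y\in\Omega^{n\times2}$. In round $t\in[k]$, an analyst adaptively chooses an algorithm $A_t$ on $\Omega^n$ with $\CMI(A_t)\le I_t$. It receives $A_t(y_T)$ for a fresh, hidden, uniform $T\in\{0,1\}^n$. The algorithm that maps the $2n$ records to the whole transcript has CMI at most $192\sum_tI_t$.
\end{theorem}

Every distribution-free CMI bound can be used here. By the bounds of \cite{SZ}, an $\eps$-differentially private step costs $O(\eps^2n)$, and a compression scheme of size $d$ costs $O(d\log n)$. Such steps may be interleaved in any order.

\subsubsection{CMI from Adaptive Composition}

The second inequality assumes nothing about how the mechanism works. We construct an analyst who hides a random bit in every member of the population in each round, and then bets on those bits using the answer. A bet on someone outside the sample is fair. Anyone on whom the analyst has won too much is left out of later queries. The expected logarithmic winnings are therefore $O(n)$ in total, and we show that they bound the sum of the CMIs of $k$ accurate algorithms. See Section~\ref{sec:converse}.

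\subsubsection{Consequences}

Call a problem \emph{learnable} if it has an $\alpha$-accurate learner for every $\alpha>0$. Call it \emph{trivial} if these learners can be chosen to ignore their input. Call it \emph{privately learnable} if, for all $\alpha,c>0$, there are $n$ and an $\alpha$-accurate learner on $n$ examples that is $(1,c/n)$-differentially private.

\begin{theorem}[Dichotomy]\label{thm:dich}
Consider a nontrivial learnable problem. For every sufficiently small $\alpha>0$, as $k\to\infty$,
\[
\nada(k,\alpha)=\begin{cases}\Theta(\sqrt k)&\text{if the problem is privately learnable,}\\ \Theta(k)&\text{otherwise.}\end{cases}
\]
The implied constants depend on the problem and on $\alpha$.
\end{theorem}

Thus privacy is necessary for any asymptotic improvement over collecting fresh data in every round. No problem has an intermediate rate such as $k^{2/3}$ or $k/\log k$. Corollary~\ref{cor:finite} gives a non-asymptotic version.

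For a class $\cH\subseteq\{0,1\}^{\mathcal U}$ on a countable domain $\mathcal U$, the \emph{classification problem} has $\X=\mathcal U\times\{0,1\}$, $\W=\{0,1\}^{\mathcal U}$, $\W_0=\cH$ and the 0-1 loss.

\begin{corollary}\label{cor:ldim}
Let $\cH$ have finite, positive VC dimension, and let $\alpha>0$ be sufficiently small. Then $\nada(k,\alpha)=\Theta(\sqrt k)$ if $\cH$ has finite Littlestone dimension, and $\nada(k,\alpha)=\Theta(k)$ otherwise.
\end{corollary}

We also determine the worst-case cost per use.

\begin{theorem}\label{thm:vc}
Let $d,k\ge1$ and $0<\alpha\le1/64$. Every class of VC dimension $d$ satisfies
\[
\nada(k,\alpha)=O\left(\frac{kd}{\alpha}+\frac{\sqrt k\,d\log(1/\alpha)}{\alpha^2}\right),
\]
and some class of VC dimension $d$ satisfies $\nada(k,\alpha)=\Omega(kd/\alpha)$. The constants are absolute. The two bounds match when $k\ge\alpha^{-2}\log^2(1/\alpha)$.
\end{theorem}

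\subsection{Related Work, Limitations, \& Further Work}

\paragraph{Adaptive Composition}
The closest work is \cite{SZ}. Its ``universal CMI'' composes adaptively, but charges $\eps n$ rather than $\eps^2n$ for an $\eps$-private step. Average leave-one-out KL stability \cite{FS} composes with the right charge for privacy. However, it bounds the unconditional mutual information, which cannot be bounded for thresholds \cite{BMNSY,LM}. Post hoc generalization \cite{CLNRW} does not compose \cite{NSSSU}.

Blanc \cite{Blanc} showed that subsampling protects queries that read few records and return few bits. Theorem~\ref{thm:comp} also relies on subsampling, and its leave-one-out accounting follows \cite{FS}. It covers algorithms that read half the data and have outputs of any length.

\paragraph{Lower Bounds}
Hardt and Ullman \cite{HU} and Steinke and Ullman \cite{SU} proved lower bounds for statistical queries using fingerprinting codes; see also \cite{NSSSU,LT}. We take two ideas from them: masking queries with one-time pads, and excluding people who have been traced. Their scores are designed for means. Ours are posterior probabilities derived from the mechanism, which is why they apply to every problem. Attias et al.\ \cite{ADHLR} related CMI to tracing in non-adaptive convex optimization. We know of no earlier characterization of adaptive sample complexity for general learning problems.

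\paragraph{Privacy \& Replicability}
Privacy is equivalent to replicability and to TV indistinguishability \cite{GKM,BGHILPSS,KKMV}. For classification it is also equivalent to finite Littlestone dimension \cite{ABLMM}. We use these results. Our addition is that accuracy under reuse, with no stability requirement, already forces these properties.

\paragraph{Limitations}
Our accuracy guarantee holds in expectation for each round. The lower bounds therefore apply also to mechanisms that are accurate in all rounds with high probability, but we do not prove upper bounds of that form. As in \cite{HU,SU}, the lower bounds use a large record space and an analyst who knows $\cP$. Our analyst need not be efficient.

We have not determined the best dependence on $\gamma$ in Theorem~\ref{thm:main}. Some polynomial dependence is needed in the first inequality: VC classes have $\ncmi(k,0)=O(kd\log(2kd))$ by \cite{SZ}, while $\nada(k,\gamma)$ can be $\Omega(kd/\gamma)$. Finally, we do not settle whether every VC class has a consistent improper learner with CMI $O(d)$. See \cite{HDMR} for that question, and Hanneke and Wang \cite{HW} for its solution for evaluated CMI.

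\section{Preliminaries}

Logarithms are natural, and all maps and strategies are assumed measurable. Inside a divergence, $A(z)$ denotes the output distribution of $A$ on $z$. We use throughout that $|\exc|\le1$ and $|\exc(w,\D)-\exc(w,\D')|\le2\TV(\D,\D')$. An algorithm is \emph{$(\eps,\delta)$-differentially private} if changing one input point changes the probability of any event from $p$ to at most $e^\eps p+\delta$.

\subsection{Divergences}

Let $P,Q$ have densities $p,q$, and let $M=(P+Q)/2$. The Hellinger distance and Jensen--Shannon divergence are given by
\[
\Hel^2(P,Q)=\int(\sqrt p-\sqrt q)^2,\qquad \JS(P,Q)=\tfrac12\mathrm D(P\|M)+\tfrac12\mathrm D(Q\|M).
\]
Recall that $\Hel$ is a metric, that $\Hel^2$ is jointly convex, and that $\TV^2\le\Hel^2\le\mathrm D$.

\begin{lemma}\label{lem:div}
$\JS(P,Q)\le\chi^2(P\|M)\le2\JS(P,Q)$ and $\JS(P,Q)\le\Hel^2(P,Q)\le4\JS(P,Q)$.
\end{lemma}
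\begin{proof}
Put $u=(p-q)/(p+q)$, so that $\chi^2(P\|M)=\E_M[u^2]$. We have
\[
2\JS=\E_M[(1+u)\log(1+u)+(1-u)\log(1-u)],\qquad \Hel^2=\E_M\big[2-2\sqrt{1-u^2}\big].
\]
Both integrands lie between $u^2$ and $2u^2$.
\end{proof}

\subsection{Using Mutual Information}

Write $S^{\oplus i}$ for $S$ with bit $i$ flipped, and $S_{-i}$ for $S$ with that bit removed. We use a supersample version of erasure information \cite{RRTWX}:
\[
\J(A,\sz)=\sum_{i=1}^nI(A(\sz_S);S_i\mid S_{-i})=\sum_{i=1}^n\E_S\big[\JS(A(\sz_S),A(\sz_{S^{\oplus i}}))\big],
\qquad \J(A)=\sup_{\sz}\J(A,\sz).
\]

\begin{lemma}\label{lem:han}
For $W=A(\sz_S)$, we have $\sum_iI(W;S_i)\le I(W;S)\le\J(A,\sz)$. In particular, $\CMI(A)\le\J(A)$.
\end{lemma}
\begin{proof}
The bits are independent, so $I(W;S_i)\le I(W;S_i\mid S_{<i})\le I(W;S_i\mid S_{-i})$. Sum over $i$ and apply the chain rule.
\end{proof}

\begin{lemma}[{\cite[Thm.~1.2]{SZ}}]\label{lem:gen}
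Let $A$ be an algorithm on $n$ points from any space, and let $\ell$ be any loss with values in $[0,1]$. For $Z\gets\D^n$,
\[
\big|\E[\ell(A(Z),Z)-\ell(A(Z),\D)]\big|\le\sqrt{2\CMI(A)/n}.
\]
\end{lemma}

Since $\E[\inf_v\ell(v,Z)]\le\inf_v\ell(v,\D)$, an $\alpha$-ERM $A$ is an $(\alpha+\sqrt{2\CMI(A)/n})$-accurate learner.

\section{Bounded CMI Implies Adaptive Composition}

An algorithm with low CMI may reveal an input point exactly. Changing that point can then give an infinite KL divergence, so we work with Hellinger distance. The next lemma is a form of the approximate chain rule for this distance (cf.\ \cite{Jayram}). Its right side is an expectation under the real interaction, which will let us sum over all data points.

\begin{lemma}\label{lem:mart}
Let $r_1,\dots,r_k$ be bounded, nonnegative and adapted to a filtration $(\cF_t)$, with $\E[r_t\mid\cF_{t-1}]=1$. Let $R_t=\prod_{s\le t}r_s$. Then
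$\E[(\sqrt{R_k}-1)^2]\le12\sum_t\E[(r_t-1)^2]$.
\end{lemma}
\begin{proof}
Let $\tau$ be the first $t$ with $R_t\ge2$, or $k$ if there is none. Martingale increments are orthogonal, so
\[
\E[(R_\tau-1)^2]=\E\sum_{t\le\tau}R_{t-1}^2(r_t-1)^2\le4\sum_t\E[(r_t-1)^2].
\]
If $R_\tau<2$, then $\tau=k$ and $(\sqrt{R_k}-1)^2\le(R_\tau-1)^2$. If $R_\tau\ge2$, then
$\E[(\sqrt{R_k}-1)^2\mid\cF_\tau]\le R_\tau+1\le3(R_\tau-1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Let $M(y)$ be the transcript, including the analyst's coins. The coins are independent of the data, so it suffices to bound $\J(M)$ for each fixed value of them.

For a position $j=(i,b)\in[n]\times\{0,1\}$, let $M_j$ be the same interaction with $T_i=1-b$ in every round. Then $M_j(y)$ does not depend on the record $y_j$.

Fix $y$ and a history before round $t$. Let $P_t^{i,b}$ be the distribution of $A_t(y_T)$ given $T_i=b$. The next answer has distribution $P_t=\frac12(P_t^{i,0}+P_t^{i,1})$ under $M$, and distribution $P_t^{i,1-b}$ under $M_j$. The likelihood ratio $r_{t,j}=dP_t^{i,1-b}/dP_t$ lies in $[0,2]$. By Lemmas~\ref{lem:div} and~\ref{lem:han},
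\begin{equation}\label{eq:step}
\sum_j\E_{P_t}[(r_{t,j}-1)^2]\le4\sum_i\JS(P_t^{i,0},P_t^{i,1})=4\sum_iI(A_t(y_T);T_i)\le4I_t .
\end{equation}
The density of $M_j(y)$ with respect to $M(y)$ is $\prod_tr_{t,j}$. Lemma~\ref{lem:mart} now gives, for every $y$,
\begin{equation}\label{eq:loo}
\sum_j\Hel^2(M(y),M_j(y))\le48\sum_tI_t .
\end{equation}
If $y$ and $y'$ differ only at position $j$, then $M_j(y)=M_j(y')$. Hence
\[
\JS(M(y),M(y'))\le2\Hel^2(M(y),M_j(y))+2\Hel^2(M(y'),M_j(y')).
\]
Take a supersample $\tilde y$ of $2n$ pairs, and put $y=\tilde y_S$ and $y'=\tilde y_{S^{\oplus j}}$. These two datasets have the same distribution. Averaging over $S$, summing over $j$ and using \eqref{eq:loo} gives $\J(M,\tilde y)\le192\sum_tI_t$.
\end{proof}

\begin{corollary}\label{cor:upper}
If some $\alpha$-ERM $A:\X^n\to\W$ has $\CMI(A)\le I$, then $\nada\big(k,\alpha+29\sqrt{kI/n}\big)\le2n$.
\end{corollary}
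\begin{proof}
Arrange the sample in pairs as $Y$, and answer $w_t=A(\phi_t(Y_T))$ with a fresh $T$ in each round. Applying $\phi_t$ to each input point does not increase distribution-free CMI. So the transcript has CMI at most $192kI$.

Fix $t$ and $\eta>0$. Choose $v_t\in\W_0$ as a function of $\phi_t$, with $\exc(v_t,\phi_t(\cP))\le\eta$. This choice can be made measurably, because $[0,1]^\X$ is separable. Put
\[
g(\omega)=\ell(w_t,\phi_t(\omega))-\ell(v_t,\phi_t(\omega)),
\]
and write $g(Y_T)$, $g(Y)$ and $g(\cP)$ for its averages. Since $A$ is an $\alpha$-ERM, $\E[g(Y_T)]\le\alpha$.

Condition on $Y$ and the history. The comparator $v_t$ is independent of $T$, so it contributes nothing to $\E[g(Y)-g(Y_T)]$. In pair $i$, the expected loss of $w_t$ on the unused record exceeds its expected loss on the used record by at most $\TV(P_t^{i,0},P_t^{i,1})$. Using $\TV\le2\sqrt{\JS}$, Cauchy--Schwarz and \eqref{eq:step},
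\[
\E[g(Y)-g(Y_T)]\le\frac1{2n}\sum_i\TV(P_t^{i,0},P_t^{i,1})\le\sqrt{I/n}.
\]
Finally, $(1+g)/2$ is a $[0,1]$-valued loss determined by the transcript. By Lemma~\ref{lem:gen},
\[
\E[g(\cP)-g(Y)]\le2\sqrt{192kI/n}\le28\sqrt{kI/n}.
\]
Add the three bounds and let $\eta\to0$.
\end{proof}

\section{Adaptive Composition Implies Bounded CMI}\label{sec:converse}

\begin{theorem}\label{thm:converse}
Suppose that, for every $\Omega$, some mechanism with $n\ge0$ samples is $\alpha$-accurate for $k$ rounds. Let $\gamma\in(0,1)$, and let $N\ge n/\gamma$ be a positive integer. Then there are $(\alpha+4\gamma)$-ERMs $B_1,\dots,B_k:\X^N\to\W$ with
\[
\sum_{t=1}^k\CMI(B_t)\le\sum_{t=1}^k\J(B_t)\le n\log(3/\gamma).
\]
\end{theorem}
\begin{proof}
\emph{The population.} Let $G=\{0,1\}^{\mathbb N}$, with coordinatewise addition $\oplus$ modulo $2$ and the uniform measure. Fix an injection $\mathrm{enc}:\X\to G$, a measurable left inverse $\mathrm{dec}:G\to\X$, and an example $x_*\in\X$.

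Let $\Omega=[N]\times G^k$. Draw independent uniform keys $K_{i,t}\in G$ for $i\in[N]$ and $t\in[k]$. Let $\cP$ be uniform on the $N$ records $(i,K_{i,1},\dots,K_{i,k})$. The mechanism receives the records at $n$ independent uniform indices. We call these indices \emph{members}. The analyst knows the keys but not the members.

\emph{The queries.} The analyst keeps a \emph{wealth} for each index, initially $1$. An index is \emph{active} while its wealth is below $1/\gamma$. The wealth of an inactive index never changes. To \emph{submit} a dataset $x\in\X^N$ in round $t$, the analyst sets $x'_i=x_i$ for active $i$ and $x'_i=x_*$ for inactive $i$. It then sends
\[
\phi_t(i,\kappa_1,\dots,\kappa_k)=\mathrm{dec}(c_i\oplus\kappa_t),\qquad\text{where } c_i=\mathrm{enc}(x'_i)\oplus K_{i,t}.
\]
Thus $\phi_t(\cP)$ is the empirical distribution of $x'$, and $\phi_t$ is a function of $(c_1,\dots,c_N)$ alone.

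\emph{The algorithms and the analyst.} We define these together by induction. Suppose the analyst has been defined for rounds $1,\dots,t-1$. On input $x$, the algorithm $B_t$ draws keys and members, simulates those rounds, submits $x$ in round $t$, and returns the answer.

Since $\J(B_t)$ is finite, we can fix a supersample $\sz^t$ with
\begin{equation}\label{eq:choice}
\J(B_t,\sz^t)\ge\frac{\log(2/\gamma)}{\log(3/\gamma)}\,\J(B_t).
\end{equation}
For uniform $S$, fix a version of the conditional probability
\[
q_{t,i}(b\mid w,s_{-i})=\mathbb P\big[S_i=b\mid B_t(\sz^t_S)=w,\ S_{-i}=s_{-i}\big],
\]
with $q_{t,i}(0\mid\cdot)+q_{t,i}(1\mid\cdot)=1$ everywhere. Both $\sz^t$ and $q_{t,i}$ are deterministic. They depend on the mechanism's strategy and not on any particular run.

In round $t$, the analyst draws a fresh uniform $S^t\in\{0,1\}^N$, submits $\sz^t_{S^t}$ and receives $w_t$. For every $i\in[N]$, let
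\[
f_{t,i}=2q_{t,i}(S^t_i\mid w_t,S^t_{-i})\in[0,2].
\]
The analyst multiplies the wealth of each active $i$ by $f_{t,i}$. This completes the definition.

The pair $(S^t,w_t)$ has the distribution of $(S,B_t(\sz^t_S))$. Hence $\E[\log f_{t,i}]=I(B_t(\sz^t_S);S_i\mid S_{-i})$. In particular, $\log f_{t,i}$ is integrable, and
\begin{equation}\label{eq:win}
\sum_{i=1}^N\E[\log f_{t,i}]=\J(B_t,\sz^t).
\end{equation}

Let $\cF_{t-1}$ be generated by the mechanism's sample and coins, together with $S^s$ and the keys $K_{i,s}$ for all $i$ and all $s<t$. Call $i$ \emph{exposed} in round $t$ if it is an active member. This event belongs to $\cF_{t-1}$.

\begin{claim}\label{cl:fair}
If $i$ is not exposed in round $t$, then $\E[f_{t,i}\mid\cF_{t-1}]=1$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:fair}]
The bit $S^t_i$ can reach the mechanism only through $c_i$. If $i$ is inactive, then $c_i$ does not involve this bit. If $i$ is not a member, then $K_{i,t}$ is uniform and independent of $\cF_{t-1}$, of $S^t$ and of the other keys, and so the same is true of $c_i$. In both cases, given $\cF_{t-1}$, the bit $S^t_i$ is uniform and independent of $(w_t,S^t_{-i})$. Averaging $f_{t,i}$ over this bit gives $q_{t,i}(0\mid\cdot)+q_{t,i}(1\mid\cdot)=1$.
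\end{proof}

\emph{Information.} By the claim and Jensen's inequality, indices that are not exposed contribute at most $0$ to \eqref{eq:win}. For a member, the sum of $\log f_{t,i}$ over the rounds in which it is exposed is the logarithm of its final wealth. No wealth exceeds $2/\gamma$, and there are at most $n$ members. Therefore $\sum_t\J(B_t,\sz^t)\le n\log(2/\gamma)$. Together with \eqref{eq:choice}, this proves the stated bound.

\emph{Accuracy.} Condition on the members. By the claim, the wealth of a non-member has mean $1$ at all times. By Markov's inequality, it is inactive in any given round with probability at most $\gamma$. Members form at most a $\gamma$ fraction of $[N]$. So when $B_t$ submits $x$, the expected fraction of coordinates in which $x'$ differs from $x$ is at most $2\gamma$.

For each value of the keys, $B_t(x)$ runs the mechanism against a legitimate analyst. Hence $\E[\exc(B_t(x),x')]\le\alpha$, and so $\E[\exc(B_t(x),x)]\le\alpha+4\gamma$.
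\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first inequality, let $n=\ncmi(k,\alpha)$ and $k'=\lfloor(\gamma/29)^2k\rfloor\ge1$. By Corollary~\ref{cor:upper}, $2n$ samples support $k'$ rounds with accuracy $\alpha+\gamma$. Use a fresh sample for each of the $\lceil k/k'\rceil=O(1/\gamma^2)$ groups of rounds. The earlier groups are independent of the current sample, so they can be treated as part of the analyst's coins.

For the second inequality, apply Theorem~\ref{thm:converse} with $n=\nada(k,\alpha)$ and $N=\lceil n/\gamma\rceil$. Since $\gamma\log(3/\gamma)\le1$ for $\gamma\le1/2$, some $B_t$ has
$\CMI(B_t)\le\J(B_t)\le n\log(3/\gamma)/k\le N/k$.
\end{proof}

\section{Application: Privacy \& the Dichotomy}

\subsection{From Small CMI to Privacy}

When $k$ is much larger than $n$, Theorem~\ref{thm:converse} gives an algorithm whose CMI is much less than one bit. Following \cite{KKMV}, call $A$ \emph{$\rho$-indistinguishable} if $\E[\TV(A(Z),A(Z'))]\le\rho$ for every $\D$ and independent $Z,Z'\gets\D^n$.

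\begin{lemma}\label{lem:ind}
Every algorithm $A$ is $\sqrt{2\CMI(A)}$-indistinguishable.
\end{lemma}
\begin{proof}
Fix $\sz$, and let $Q$ be the average of the distributions $A(\sz_s)$. By Pinsker's inequality, $\E_S[\TV(A(\sz_S),Q)]\le\sqrt{\CMI(A)/2}$. The same holds for the complementary half $\sz_{\bar S}$. If $\sz$ is drawn from $\D^{n\times2}$, the two halves are independent samples. Apply the triangle inequality.
\end{proof}

Part (a) of the next lemma is the known reduction from replicability to privacy \cite{GKM,BGHILPSS,KKMV}. We include it to track the expected loss. Part (b) is a variant that avoids a logarithmic factor in $k$.

\begin{lemma}\label{lem:amp}
Let $A$ be an $\alpha$-accurate, $\rho$-indistinguishable learner on $n$ examples, where $\rho\in(0,1)$.
\begin{itemize}
\item[(a)] For all $\eps,\delta\in(0,1]$, there is an $(\alpha+18\rho)$-accurate, $(\eps,\delta)$-differentially private learner on $n\lceil8+8\eps^{-1}\log(1/(\delta\rho))\rceil$ examples.
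\item[(b)] For every $k$, we have $\ncmi(k,\alpha+6\rho)\le n\lceil\sqrt{18k/\rho}\,\rceil$.
\end{itemize}
\end{lemma}
\begin{proof}
Any countable family of distributions has a coupling in which every two variables differ with probability at most twice their total variation distance \cite{AS}. So there is a random seed $r$ such that $A_r(z)$ has distribution $A(z)$ and
\[
\mathbb P_r[A_r(z)\ne A_r(z')]\le2\TV(A(z),A(z'))\qquad\text{for all }z,z'.
\]
In both parts we apply $A_r$, with one seed, to $m$ blocks of $n$ examples. If the blocks are independent draws from $\D^n$, any two outputs differ with probability at most $2\rho$. Fix a default output $w_0$.

(a) Let $m=\lceil8+8\eps^{-1}\log(1/(\delta\rho))\rceil$, and split the input into $m$ blocks. Let $w$ be a most frequent output and let $c$ be its count. Return $w$ if $c+\mathrm{Lap}(1/\eps)>5m/8$, and return $w_0$ otherwise.

Fix $r$ and two neighboring inputs. If they give the same $w$, privacy follows from the Laplace mechanism. If they do not, then $c\le m/2+1$ for both, and each passes the test with probability at most $\delta$. So the learner is $(\eps,\delta)$-private.

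By Markov's inequality, with probability at least $1-8\rho$, at least $3m/4$ blocks agree with the first. In that case the test fails with probability at most $\rho$. So the learner returns the first block's output with probability at least $1-9\rho$, which gives the accuracy.

(b) Let $m=\lceil\sqrt{18k/\rho}\,\rceil$ and $N=mn$. Given $y\in\X^N$, fill the blocks with $N$ independent draws from $y$. With probability $\rho$, return $\bot$. Otherwise pick two distinct blocks uniformly. Return their output if they agree, and $\bot$ if they do not. At the end, replace $\bot$ by $w_0$. The result equals the output of the first picked block with probability at least $1-3\rho$. So this is an $(\alpha+6\rho)$-ERM.

Fix $r$ and the blocks. If $w$ is the output of $c$ blocks, it is returned with probability $(1-\rho)c(c-1)/(m(m-1))$. Changing one block changes at most two counts by one, and each such change moves $\sqrt{c(c-1)}$ by at most $\sqrt2$. The probability of $\bot$ is at least $\rho$ and moves by at most $2/m$. So the squared Hellinger distance between the two output distributions is at most
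\[
\frac4{m(m-1)}+\frac{(2/m)^2}{4\rho}\le\frac9{\rho m^2}.
\]
Changing one entry of $y$ changes at most $L$ blocks, where $L\gets\mathrm{Binomial}(N,1/N)$ and $\E[L^2]\le2$. By the triangle inequality and convexity, the outputs on neighboring inputs satisfy $\JS\le\Hel^2\le18/(\rho m^2)\le1/k$. Hence $\CMI\le\J\le N/k$.
\end{proof}

\begin{corollary}\label{cor:finite}
Let $\gamma\in(0,1/2]$. Suppose that, for a single value of $k$,
\[
n=\nada(k,\alpha)\le\frac{\gamma^2k}{2\log(3/\gamma)}.
\]
Then there is an $(\alpha+5\gamma)$-accurate, $\gamma$-indistinguishable learner on $\lceil n/\gamma\rceil$ examples. For all $\eps,\delta\in(0,1]$, there is also an $(\alpha+23\gamma)$-accurate, $(\eps,\delta)$-differentially private learner on $O\big(n\log(1/(\gamma\delta))/(\gamma\eps)\big)$ examples.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:converse} gives an $(\alpha+4\gamma)$-ERM with CMI at most $\gamma^2/2$. Apply Lemmas~\ref{lem:gen}, \ref{lem:ind} and~\ref{lem:amp}(a).
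\end{proof}

\subsection{The Two Rates}

\begin{theorem}\label{thm:equiv}
For every learning problem, the following are equivalent.
\begin{itemize}
\item[(i)] For every $\alpha>0$, $\liminf_{k\to\infty}\nada(k,\alpha)/k=0$.
\item[(ii)] For all $\alpha,\rho>0$, there is an $\alpha$-accurate, $\rho$-indistinguishable learner.
\item[(iii)] The problem is privately learnable.
\item[(iv)] For every $\alpha>0$, $\nada(k,\alpha)=O(\sqrt k)$.
\end{itemize}
\end{theorem}
\begin{proof}
Corollary~\ref{cor:finite} shows that (i) implies (ii). Lemma~\ref{lem:amp}(b) and Theorem~\ref{thm:main} show that (ii) implies (iv), and (iv) clearly implies (i). Lemma~\ref{lem:amp}(a) shows that (ii) implies (iii), since its sample size is logarithmic in $1/\delta$.

Now assume (iii), and take an $\alpha$-accurate $(1,c/n)$-private learner on $n$ examples. Let $B$ run it on $n$ of its $N$ inputs, chosen uniformly without replacement. Then $B$ is $\alpha$-accurate. By amplification through subsampling \cite{BBG}, $B$ is $(\log(1+a),c/N)$-private, where $a=(e-1)n/N$.

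Let $p,q$ be the output densities of $B$ on neighboring inputs. Privacy gives $|p-q|\le a\min(p,q)+\xi$, where $0\le\xi\le p+q$ and $\int\xi\le2c/N$. By Lemma~\ref{lem:div},
\[
\JS\le\frac12\int\frac{(p-q)^2}{p+q}\le\frac{a^2}2+\frac{2c}N .
\]
So $\CMI(B)\le\J(B)\le2n^2/N+2c$. Take $c$ small and then $N$ large. Lemma~\ref{lem:ind} gives (ii).
\end{proof}

\begin{lemma}\label{lem:sqrt}
For a nontrivial problem and every sufficiently small $\alpha$, we have $\nada(k,\alpha)=\Omega(\sqrt k)$.
\end{lemma}
\begin{proof}
By nontriviality, there is $\alpha_0>0$ such that every distribution on $\W$ has expected excess loss above $\alpha_0$ for some $\D$. Let $\alpha\le\alpha_0/4$, $\gamma=\alpha_0/16$ and $N=\lceil\nada(k,\alpha)/\gamma\rceil$. Theorem~\ref{thm:converse} gives an $(\alpha_0/2)$-ERM $B$ on $N$ points with $\J(B)\le N/k$. For large $k$, Lemma~\ref{lem:gen} shows that $B$ is $(3\alpha_0/4)$-accurate.

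Choose $\D$ on which $B(x_*,\dots,x_*)$ has expected excess loss above $\alpha_0$. Let
\[
\D_s=(1-s)\delta_{x_*}+s\D,\qquad F(s)=\E_{Z\gets\D_s^N}[\exc(B(Z),\D)].
\]
Then $F(0)-F(1)\ge\alpha_0/4$.

Let $j_i(s)$ be the expected Jensen--Shannon divergence between the outputs of $B$ when input $i$ is $x_*$ and when it is a draw from $\D$. Here the other inputs are shared and drawn from $\D_s$. Averaging $\J(B,\sz)$ over $\sz\gets\D_s^{N\times2}$ gives $2s(1-s)\sum_ij_i(s)\le N/k$. Differentiate $F$ one coordinate at a time, and use $|\exc|\le1$ and $\TV\le2\sqrt{\JS}$. This gives
\[
|F'(s)|\le4\sum_i\sqrt{j_i(s)}\le\frac{4N}{\sqrt{2ks(1-s)}}.
\]
Integrating over $s\in(0,1)$ yields $\alpha_0/4\le9N/\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
If the problem is privately learnable, combine Theorem~\ref{thm:equiv}(iv) with Lemma~\ref{lem:sqrt}. If it is not, then (i) fails for some $\alpha$, and hence for every smaller $\alpha$. So $\nada(k,\alpha)=\Omega(k)$. Running a learner on a fresh sample in every round gives $O(k)$.
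\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ldim}]
A class of finite, positive VC dimension is learnable and nontrivial. We use two results from \cite{ABLMM}. First, a class of finite Littlestone dimension has private agnostic learners whose sample size is polylogarithmic in $1/\delta$ when the other parameters are fixed. Such a class is privately learnable in our sense.

Second, a class of infinite Littlestone dimension has no $(0.1,O(1/(n^2\log n)))$-private learner on $n$ examples that has error at most $1/16$, with probability at least $15/16$, on all realizable distributions. If the class were privately learnable in our sense, then Theorem~\ref{thm:equiv}, Lemma~\ref{lem:amp}(a) and Markov's inequality would give such a learner. Now apply Theorem~\ref{thm:dich}.
\end{proof}

\section{Application: VC Dimension}

\subsection{Lower Bound}

Let $\cH_d$ consist of the functions $h:\{0,1,2,\dots\}\to\{0,1\}$ that have $h(0)=0$ and change value at most $d$ times. Its VC dimension is $d$. We show that its information cost stays of order $d$ however large the sample is. The use of a homogeneous set follows \cite{ABLMM,LM}. The additional step is Claim~\ref{cl:jump}, which bounds a jump in prediction probability by a \emph{squared} Hellinger distance.

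\begin{lemma}\label{lem:ramsey}
Let $N$ be a positive multiple of $d+1$. Every $(1/16)$-ERM $B$ for $\cH_d$ on $N$ points has $\J(B)\ge d/1024$.
\end{lemma}
\begin{proof}
Let the labels $b_1,\dots,b_N$ form $d+1$ equal blocks that alternate between $0$ and $1$, starting with $0$. We give these labels to every increasing $N$-tuple of positive integers. All the resulting datasets are realizable.

For positive integers $u_0<\dots<u_N$, let $Q_i$ be the output distribution of $B$ when $u_i$ is omitted. Consider the numbers
\[
p_i=\mathbb P_{h\gets Q_i}[h(u_i)=1]\quad(0\le i\le N),\qquad \Delta_i=\Hel^2(Q_{i-1},Q_i)\quad(1\le i\le N).
\]
Thus $p_i$ describes the prediction at an unseen point that follows $i$ sample points. The number $\Delta_i$ measures the effect of moving the $i$th sample point.

Fix $\eta>0$, and color each tuple by these numbers rounded down to multiples of $\eta$. By Ramsey's theorem, there is an infinite set $\Gamma$ on whose tuples each number varies by at most $\eta$. From now on, $p_i$ and $\Delta_i$ denote the values at one fixed tuple in $\Gamma$. We write $o(1)$ for terms that vanish as $\eta\to0$ with $N$ fixed.

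\begin{claim}\label{cl:jump}
$|p_i-p_{i-1}|\le\Delta_i/2+o(1)$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:jump}]
Fix all sample points except the $i$th in $\Gamma$, leaving room for $2m+1$ elements of $\Gamma$ in the $i$th position. Let $u$ be the middle one. Let $L$ and $R$ be the sets of $m$ elements to its left and right.

For $a\in L\cup R$, let $v_a$ be the square root of the output density when the $i$th point is $a$. These are unit vectors in a common $L^2$ space. Their pairwise squared distances are within $\eta$ of $\Delta_i$. Let $\Pi$ be the projection that multiplies by the indicator of the event $h(u)=1$. Then $\|\Pi v_a\|^2$ is within $\eta$ of $p_i$ for $a\in L$, and within $\eta$ of $p_{i-1}$ for $a\in R$.

Let $v_L$ be the mean of the $v_a$ over $L$, and let $\sigma_L^2$ be the mean of $\|v_a-v_L\|^2$ over $L$. Define $v_R$ and $\sigma_R^2$ in the same way. The mean squared distance over $L\times L$ is $2\sigma_L^2$, and likewise for $R$. So both $\sigma_L^2$ and $\sigma_R^2$ are within $\eta/2$ of $(1-1/m)\Delta_i/2$. The mean squared distance over $L\times R$ is $\|v_L-v_R\|^2+\sigma_L^2+\sigma_R^2$. It follows that $\|v_L-v_R\|^2\le2\eta+2/m$.

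The mean of $\|\Pi v_a\|^2$ over $L$ lies between $\|\Pi v_L\|^2$ and $\|\Pi v_L\|^2+\sigma_L^2$, and likewise for $R$. Therefore
\[
|p_i-p_{i-1}|\le2\eta+2\|v_L-v_R\|+\max(\sigma_L^2,\sigma_R^2).
\]
Letting $m\to\infty$ proves the claim.
\end{proof}

Let $\Delta=\sum_i\Delta_i$. Form $\sz$ by pairing the first $2N$ elements of $\Gamma$ consecutively, with label $b_i$ on pair $i$. By Lemma~\ref{lem:div}, $\J(B,\sz)\ge\Delta/4-o(1)$. It therefore suffices to show that $\Delta\ge d/256-o(1)$. Since $N>d$, we may assume that $\Delta\le N/256$.

Run $B$ on the larger point of each pair. Moving the $i$th point to its partner changes the output distribution by at most $\sqrt{\Delta_i}+o(1)$ in total variation. After the move, the original point is unseen and follows $i$ sample points. So $B$ labels its $i$th input point $1$ with probability within $\sqrt{\Delta_i}+o(1)$ of $p_i$. Since $B$ is a $(1/16)$-ERM,
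\[
\frac1N\sum_{i=1}^N|p_i-b_i|\le\frac1{16}+\sqrt{\Delta/N}+o(1)\le\frac18+o(1).
\]
In each block, pick an index that minimizes $|p_i-b_i|$. These $d+1$ minima sum to at most $(d+1)/8+o(1)\le d/4+o(1)$. The labels at the picked indices alternate, so $\sum_i|p_i-p_{i-1}|\ge d/2-o(1)$. Claim~\ref{cl:jump} now gives $\Delta\ge d-o(1)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:vc}]
Let $n=\nada(k,\alpha)$ for $\cH_d$, and let $p=64\alpha$. We first build a mechanism that has constant accuracy and uses $O(\alpha n)$ samples.

Given samples from $\cP$, simulate the $\alpha$-accurate mechanism on $p\cP+(1-p)\delta_\bot$, where $\bot$ is a new record. Extend every query by $\phi_t(\bot)=(0,0)$. Every function in $\cH_d$ has zero loss on $(0,0)$. So the expected excess loss under $\phi_t(\cP)$ is at most $\alpha/p=1/64$.

The simulation needs $\mathrm{Binomial}(n,p)$ samples from $\cP$. This exceeds $n'=\lfloor128pn\rfloor$ with probability at most $1/128$, in which case we answer arbitrarily. We obtain a $(1/32)$-accurate mechanism with $n'$ samples.

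Apply Theorem~\ref{thm:converse} with $\gamma=1/128$ and with $N$ a large multiple of $d+1$. By Lemma~\ref{lem:ramsey}, $kd/1024\le n'\log384$. Hence $n=\Omega(kd/\alpha)$.
\end{proof}

\subsection{Upper Bound}

The matching mechanism follows the approach of semi-private learning \cite{ABM,HKLM}. A small fresh sample produces a list of candidates, and a shared sample selects among them.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:vc}]
The one-inclusion predictor \cite{HLW}, trained on $m$ independent points labeled by $h\in\cH$, disagrees with $h$ on a new point with probability at most $2d/(m+1)$. Let $m=\lceil8d/\alpha\rceil$. In round $t$, apply $\phi_t$ to $m$ fresh records and discard the labels. Run the predictor on every labeling of these points by $\cH$, and let $F_t$ be the resulting list. By the Sauer--Shelah lemma, $\log|F_t|\le\Lambda:=d\log(em/d)$. The best classifier $v_t\in F_t$ for $\phi_t(\cP)$ has expected excess loss at most $\alpha/4$.

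Let $Y$ be a separate sample of $n_0$ records, shared by all rounds, and let $\lambda=4\Lambda/\alpha$. Choose $w_t\in F_t$ with probability proportional to $\exp(-\lambda\,\ell(w_t,\phi_t(Y)))$. Its expected loss on $\phi_t(Y)$ exceeds that of $v_t$ by at most $\Lambda/\lambda=\alpha/4$.

Each round is $(2\lambda/n_0,0)$-differentially private in $Y$. So changing one record of $Y$ gives a KL divergence of at most $2\lambda^2/n_0^2$ in each round. By the chain rule and $\JS\le\mathrm D$, the transcript, including the fresh records, has CMI at most $2k\lambda^2/n_0$ as a function of $Y$.

Apply Lemma~\ref{lem:gen} to the difference between the losses of $w_t$ and $v_t$. Passing from $Y$ to $\cP$ costs at most $4\lambda\sqrt k/n_0$, which is at most $\alpha/2$ for $n_0=\lceil8\lambda\sqrt k/\alpha\rceil$. The mechanism is therefore $\alpha$-accurate, and it uses $km+n_0$ samples.
\end{proof}

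\end{document}
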